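# The exact efficiency of envelopes in elliptical regression with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the local asymptotic minimax risk of the standard, reduced rank, envelope and reduced rank envelope models with elliptical errors when the number of parameters is proportional to the sample size. All dimensions grow at the same rate and the parameter point is nondegenerate. The density generator is any nonincreasing function, subject to moment conditions on the errors and the predictors. The risk is given by the fixed-dimensional variance formulas of Forzani and Su, with their two information constants replaced by the unique solution of two coupled equations. The new constants depend on the model. Dimension reduction can therefore bring a second efficiency gain, and nuisance parameters that are orthogonal in Fisher information can have a cost. When the error radius concentrates, the correction depends on the model only through its number of parameters. When the errors are independent of the predictors, the same risk is attainable without knowing the generator.

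**Keywords:** envelopes; elliptical errors; minimax risk; proportional asymptotics; reduced rank regression

## 1 Introduction

Consider the regression of a response $Y\in\mathbb R^r$ on a predictor $X\in\mathbb R^p$,

$$Y=\beta X+\epsilon, \tag{1}$$

where the error has scale matrix $\Sigma$. This model has $pr+r(r+1)/2$ parameters. Reduced rank regression [1] lowers the count by bounding the rank of $\beta$. The envelope model [7] lowers it by placing the columns of $\beta$ in a reducing subspace of $\Sigma$. The reduced rank envelope model [6] does both.

Forzani and Su [11] developed these models for elliptical errors with density generator $g$. Their Proposition 1 gives the asymptotic variance of each maximum likelihood estimator in fixed dimension. The generator enters through two information constants, one for $\beta$ and one for $\Sigma$, which are the same in every model. They also propose weights for an unknown $g$. Behind their work are two questions: how much efficiency do the model structure and the error distribution jointly offer, and how much of it remains if $g$ is unknown?

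These questions matter most when parameters are numerous. In the first simulation of [11], the standard model has 310 parameters and the sample size ranges from 100 to 1600. The classical efficiency theory for elliptical models ([5], [12]) keeps the dimension fixed, while [14] gives optimal rates, without constants, for the shape matrix.

Exact results with proportionally many parameters are known in other settings. In regression with one response and Gaussian predictors, estimation error acts as additional Gaussian noise ([4], [10]). Bayes risks have been computed for generalized linear models with product priors [2], and for matrix sensing with rotationally invariant priors [22], which includes quadratic measurements. These are the closest earlier results, and the idea of an additional Gaussian noise comes from them. Smoothed Fisher information also appears in [13]. None of these works treats a mean and a scale matrix that are estimated together under constraints linking them.

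We answer both questions when all dimensions are proportional to $r$ and $n$ is proportional to $r^2$. We assume that $g$ is nonincreasing, which is the condition of nonnegative weights used by the algorithm in [11]. We need moment and nondegeneracy conditions, but no smoothness of $g$.

The variance formulas of [11] remain exact, with different constants. The new constants are computed after blurring the error radius by two noises, one from estimating $\Sigma$ and one from estimating $\beta$. The noise levels depend in turn on the constants, and nonnegativity of the weights makes the resulting equations uniquely solvable. The theorem covers any locally flat submodel in which both parts have order $n$ parameters. It requires no invariance of the submodel or of the quadratic loss.

Section 2 gives the models and Section 3 gives examples of generators. Section 4 defines the estimation problem and the new constants. Section 5 states the theorems and compares the models. The proofs are under Technical details.

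## 2 Models

We observe $n$ independent copies of $(X,Y)$ from (1), with the intercept known and removed. The error is

$$\epsilon=\sqrt r\,\sigma\,\Sigma^{1/2}U,$$

where $U$ is uniform on the unit sphere and independent of $(X,\sigma)$. The generator $g=g_{Y|X}$ determines the conditional law of $\sigma>0$. We work with

$$\zeta=r\log\sigma,\qquad f(z)\propto e^{z}g(re^{2z/r}),$$

where $f$ is the density of $\zeta$ given $X$. The generator is nonincreasing exactly when $f'\le f$ in the sense of distributions. In that case $f$ has total variation at most 2.

We study the risk near a point $(\beta_0,\Sigma_0)$. We fix $\det\Sigma=\det\Sigma_0$, so that the overall scale is part of the generator. Every object may depend on $r$, and $r\to\infty$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $L$ be a fixed integer.

**(A1)** The ratios $p/r$ and $n/r^2$ lie in $[1/L,L]$, as do the eigenvalues of $\Sigma_0$ and $\Sigma_X=E(XX^T)$. Also $\|\beta_0\|\le L$. For every matrix $A$, the vector $\tilde X=\Sigma_X^{-1/2}X$ satisfies
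$$\|\tilde X^TA\tilde X-\operatorname{tr}A\|_{L^6}\le L\|A\|_F .$$

**(A2)** The generator is nonincreasing and $E(\sigma^4+\sigma^{-12}\mid X)\le L$.

The condition on $\tilde X$ holds if its coordinates are independent and centered, with bounded twelfth moments.

The *standard model* has no further constraint. The *rank constraint* is $\operatorname{rank}\beta\le d$. The *envelope constraint* is that some $u$-dimensional reducing subspace of $\Sigma$ contains the columns of $\beta$. The parameter counts, before fixing the determinant, are as follows [11].

| Model | Number of parameters |
|---|---|
| Standard | $pr+r(r+1)/2$ |
| Reduced rank | $(r-d)d+pd+r(r+1)/2$ |
| Envelope | $pu+r(r+1)/2$ |
| Reduced rank envelope | $(u-d)d+pd+r(r+1)/2$ |

## 3 Examples

### 3.1 Scale mixtures of normal distributions

Here $\zeta$ is, given $X$, the sum of $\frac r2\log\chi_r^2$ and an independent variable. Condition (A2) covers normal errors whose variance is a function of $X$ bounded above and below. It also covers fixed finite normal mixtures and $t$-distributions with more than four degrees of freedom.

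### 3.2 Distributions with a boundary

If $g(t)\propto1\{t\le r\}$, the error is uniform on a solid ellipsoid and $-\zeta$ is a standard exponential variable. The Fisher information is infinite. For the Pearson type II generator $(1-t/r)_+^{a-1}$ with $a>1$, the limit law of $-\zeta$ is gamma with shape $a$.

### 3.3 General nonincreasing generators

Since $f-f'$ is a probability measure and $f=(f-f')*(e^z1_{z\le0})$, every nonincreasing generator gives a scale mixture of uniform distributions on ellipsoids. The mixing law is arbitrary apart from (A2). Heavy tails and any number of jumps may occur together.

## 4 Estimation

### 4.1 Parametrization for the different models

We use coordinates $\theta=(S,B)$, where

$$S=\log(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}),\qquad B=\Sigma_0^{-1/2}(\beta-\beta_0)\Sigma_X^{1/2}.$$

They range over the space $\mathbb H$ of pairs with $S$ symmetric and traceless. Put

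$$|\theta|_1^2=\tfrac12\|S\|_F^2,\qquad|\theta|_2^2=\|B\|_F^2,\qquad|\theta|^2=|\theta|_1^2+|\theta|_2^2 .$$

The local neighborhoods are $\mathbb H_c=\{\|S\|+\|B\|\le cr^{-1/2}\}$. Their radius has the order $\sqrt{r/n}$ of the usual estimation error, and $|\theta|\le c$ on $\mathbb H_c$.

A model is a set $\mathcal M\subset\mathbb H$ containing $0$. For a subspace $\mathbb T\subset\mathbb H$, let $J_1,J_2$ be the operators on $\mathbb T$ that represent $|\cdot|_1^2$ and $|\cdot|_2^2$. Their sum is the identity.

**(A3)** There is a subspace $\mathbb T$, of dimension $N$, with $\operatorname{tr}J_1,\operatorname{tr}J_2\ge n/L$ and the following property. For each fixed $c$, all points of $\mathcal M\cap\mathbb H_c$ are within $|\cdot|$-distance $O(r^{-1/2})$ of $\mathbb T$, and all points of $\mathbb T\cap\mathbb H_c$ are within that distance of $\mathcal M$.

**Proposition 1.** *Assume (A1), and let $(\beta_0,\Sigma_0)$ belong to one of the four models.*

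- *If there is a rank constraint, assume that $d\ge r/L$ and that the $d$th singular value of $\beta_0$ is at least $1/L$.*
- *If there is an envelope constraint, assume that $u\ge r/L$ and that the $u$th singular value of $(\beta_0,\Sigma_0\beta_0,\dots,\Sigma_0^L\beta_0)$ is at least $1/L$.*

*Then (A3) holds, with a larger constant, for the tangent space $\mathbb T$. Its dimension is one less than the count in Section 2.*

Let $\Lambda$ be a positive semidefinite operator on $\mathbb H$ of bounded norm, and write $|h|_\Lambda^2=\langle h,\Lambda h\rangle$. The main example is the loss $\|\hat\beta-\beta\|_F^2$. The local minimax risk with known generator is

$$R_n(c)=\inf_{\hat\theta}\ \sup_{\theta\in\mathcal M\cap\mathbb H_c}E_\theta|\hat\theta-\theta|_\Lambda^2 .$$

In traces and determinants, $\Lambda$ is compressed to $\mathbb T$. For $m\in(0,\infty)^2$ let $J(m)=m_1J_1+m_2J_2$, and define

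$$V(m)=\lim\tfrac1n\operatorname{tr}\{\Lambda J(m)^{-1}\},\qquad\chi_j(m)=\lim\tfrac1n\operatorname{tr}\{J_jJ(m)^{-1}\},\quad j=1,2 .$$

The operator $J(m)$ is the Fisher information of [11, Section 5] restricted to $\mathbb T$, with $4M=m_1$ and $4\tilde\Sigma_X=m_2\Sigma_X$ in their notation. For the loss on $\beta$, therefore, $V(m)$ is the limit of $n^{-1}$ times the trace of their asymptotic variance at these constants.

### 4.2 Weights

Let $f_v$ be the convolution of $f$ with the $N(0,v)$ density, and let $Z$ be an independent standard normal variable. For $x\in(0,\infty)^2$ define

$$v=x_1+x_2\sigma^{-2},\qquad W=1-\frac{f_v'}{f_v}(\zeta+\sqrt vZ),\qquad\mu(x)=\lim\big(EW^2,\ E\,\sigma^{-2}W^2\big). \tag{2}$$

For a smooth generator and $x=0$, the variable $\sigma^{-2}W$ is the weight $-2g'/g$ of [11]. The two expectations in (2) are then their constants $4M(r+2)/r$ and $4E(N_X)$. For $x\neq0$, the log radius is blurred first. The variance $x_1$ accounts for the error in $\Sigma$, and $x_2\sigma^{-2}$ for the error in $\beta$.

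We assume that the pointwise limits $V,\chi,\mu$ exist, together with $\alpha=\lim N/n$ and $\mu^0=\lim(1,E\sigma^{-2})$. Every sequence satisfying (A1)–(A3) has a subsequence on which they do. For $\mu$, this follows from Lemma 1 below.

**Proposition 2.** *Under (A1)–(A3), the equations*

$$m=\mu(x),\qquad x=\chi(m) \tag{3}$$

*have exactly one solution $(m^*,x^*)$ with positive coordinates. The map $\mu\circ\chi$ is order preserving, and it contracts the distance $\max_j|\log m_j-\log m_j'|$ by a factor $1/2$.*

## 5 Asymptotics

**Theorem 1.** *Assume (A1)–(A3) and the existence of the limits in Section 4. Then*

$$\lim_{c\to\infty}\liminf_{r\to\infty}R_n(c)=\lim_{c\to\infty}\limsup_{r\to\infty}R_n(c)=V(m^*).$$

**Theorem 2.** *Assume (A1) and (A3), and fix $c$. There are estimators $\hat\theta$, not depending on the generator, such that*

$$\limsup_{r\to\infty}\ \sup_{\theta\in\mathcal M\cap\mathbb H_c}E_\theta|\hat\theta-\theta|_\Lambda^2\le V(m^*)$$

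*for every sequence of generators that satisfy (A2), do not depend on $X$, and have the limits in Section 4.*

**Remark 1.** The estimators are obtained from the minimax theorem. They may depend on the model, the law of $X$, and the center and radius of the neighborhood. We do not give an efficient algorithm for them, and we do not claim that maximum likelihood attains $V(m^*)$.

We now compare the models, under the assumptions of Theorem 1. Inequalities between vectors are coordinatewise.

**Corollary 1.** *If two models have tangent spaces $\mathbb T'\subset\mathbb T$, their solutions of (3) satisfy $m'^*\ge m^*$.*

*Proof.* The inverse of the compression of $J(m)$ to $\mathbb T'$, extended by zero, is at most $J(m)^{-1}$. Hence $\chi'\le\chi$. Since $\mu$ is nonincreasing by Lemma 1, $\mu\circ\chi'\ge\mu\circ\chi$. Iterate both maps from a common starting point. ∎

A smaller model thus gains in two ways. Its variance formula is smaller, as shown in [11], and that formula is evaluated at constants that are at least as large. When the radius concentrates, the second gain has a simple form.

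**Corollary 2.** *Suppose that $\sigma\to1$ in probability. Let $\mathcal I(v)$ be the limit of the mean Fisher information of $\zeta+\sqrt vZ$ given $X$. For every model and loss,*

$$V(m^*)=\phi(\alpha)\,V(1,1),\qquad\phi(\alpha)=\frac1{1+\mathcal I(v)},\qquad v\{1+\mathcal I(v)\}=\alpha. \tag{4}$$

*The function $\phi$ is nondecreasing, and it is strictly increasing wherever $\phi<1$. For each $\alpha$, the uniform distribution on an ellipsoid gives the smallest value of $\phi(\alpha)$.*

*Proof.* The dominated convergence argument of Lemma 1 gives $\mu(x)=\{1+\mathcal I(x_1+x_2)\}(1,1)$. Hence $m_1^*=m_2^*$ and $x_1^*+x_2^*=\alpha/m_1^*$, which is (4). By Lemma 1, $v$ is strictly increasing in $\alpha$. Fact (F1) below and the Cauchy–Schwarz inequality give $\mathcal I'\le-\mathcal I^2$, which proves the monotonicity claims. The last claim follows from Section 3.3, because convolution cannot increase Fisher information. ∎

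The factor $V(1,1)$ is the normal theory risk. So the efficiency of the reduced rank envelope model relative to the standard model is the normal theory ratio multiplied by

$$\phi(\alpha_{\rm std})/\phi(\alpha_{\rm RE}).$$

For uniform errors, $f_v(z)=e^{z+v/2}\Phi\{-(z+v)/\sqrt v\}$, where $\Phi$ is the standard normal distribution function. It follows that $\mathcal I(v)\sim\kappa/\sqrt v$ as $v\to0$, with $\kappa=\int(\Phi')^2/\Phi$. Thus $\phi(\alpha)\sim\alpha/\kappa^2$ as $\alpha\to0$. For large $n/r^2$, the additional gain approaches the ratio of the two parameter counts.

**Remark 2.** Formula (4) charges all parameters equally, whether or not they are orthogonal to $\beta$. For example, suppose $\Sigma$ is known to be block diagonal with two equal blocks. In the standard model this leaves the inverse Fisher information for $\beta$ unchanged. It removes $r^2/4$ parameters, however, and strictly lowers the minimax risk for $\beta$ whenever $\phi(\alpha)<1$.

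The approximate weights of [11] estimate a multiple of $\sigma^{-2}$. The normal theory formula for data with these weights is $V(\mu^0)$. The next result bounds what any other use of the generator can add.

**Corollary 3.** *For the loss $\|\hat\beta-\beta\|_F^2$,*

$$0\le V(\mu^0)-V(m^*)\le\limsup\|\Sigma_0\|\,\|\Sigma_X^{-1}\|/\mu_2^0 .$$

*For scale mixtures of normal distributions, $m^*=\mu^0$.*

*Proof.* We have $m^*\ge\mu^0$ and $\Lambda\preceq\|\Sigma_0\|\|\Sigma_X^{-1}\|J(\mu^0)/\mu_2^0$. By Lemma 1,

$$\lim\tfrac1n\operatorname{tr}\big[J(\mu^0)\{J(\mu^0)^{-1}-J(m^*)^{-1}\}\big]=(m^*-\mu^0)\cdot x^*\le1 .$$

This proves the inequalities. For a scale mixture, $\zeta$ given $X$ has Fisher information at most $2/r$, the value for $\frac r2\log\chi_r^2$. Conditioning on the variable $T$ of Lemma 1 adds $1/r$ on average. Formula (8) then gives $\mu\equiv\mu^0$. ∎

## Technical details

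Constants $C$ may depend on quantities held fixed as $r\to\infty$. Constants $C_0$ depend only on $L$ and the bound on $\Lambda$.

We write $I(\cdot\,;\cdot)$ for mutual information and $\iota$ for the information density, the log likelihood ratio whose mean is $I$. Markov's inequality gives $P(\iota<-t)\le e^{-t}$, so $E|\iota|\le I+2$. We use four published facts.

**(F1)** [8] The Fisher information $\mathcal I(v)$ of a density $f_v$ is at most $1/v$. The entropy of $f_v$ has derivative $\mathcal I(v)/2$ in $v$, and $\mathcal I'(v)=-\int\{(\log f_v)''\}^2f_v$.

**(F2)** ([18], [20]) Suppose $(nR)^{1/2}\theta$ is observed with standard Gaussian noise, along with other data independent of that noise. Let $\mathsf C$ be the posterior covariance. The first two derivatives of $2I/n$ in $R$, in direction $A$, are $E\operatorname{tr}(A\mathsf C)$ and $-nE\operatorname{tr}\{(A\mathsf C)^2\}$.

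**(F3)** [21] Suppose that we further observe a process with increments $(nA)^{1/2}\theta\,dt+d\mathsf B_t$ on $[0,\delta]$, where $\mathsf B$ is an independent Brownian motion. If $\bar\theta_t$ is the posterior mean at time $t$, the information density increases by

$$\frac n2\int_0^\delta|\theta-\bar\theta_t|_A^2\,dt+\sqrt n\int_0^\delta\langle A^{1/2}(\theta-\bar\theta_t),d\mathsf B_t\rangle .$$

**(F4)** [15] Consider a dominated experiment with a compact convex action space in Euclidean space and a bounded loss, continuous and convex in the action. Its minimax risk is the supremum of its Bayes risks over finitely supported priors.

### A. Proof of Proposition 1

Suppose that both constraints are imposed. Let $\mathcal E$ be the envelope and let $\mathcal B=\operatorname{span}\beta_0$. Consider

$$\beta=e^Ke^{K_1}(\beta_0+D),\qquad\Sigma=e^K(\Sigma_0+A)e^{-K}. \tag{5}$$

Here $K$ is antisymmetric and block off-diagonal for $\mathcal E\oplus\mathcal E^\perp$. The matrix $K_1$ is antisymmetric, vanishes on $\mathcal E^\perp$, and is block off-diagonal for $\mathcal B\oplus(\mathcal E\cap\mathcal B^\perp)$. The columns of $D$ lie in $\mathcal B$, and $A$ is symmetric and block diagonal for $\mathcal E\oplus\mathcal E^\perp$. The linear part of (5) is

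$$\dot\beta=(K+K_1)\beta_0+D,\qquad\dot\Sigma=K\Sigma_0-\Sigma_0K+A .$$

If $K,K_1,D,A$ have norm $O(r^{-1/2})$, the remainder has spectral norm $O(1/r)$ and hence Frobenius norm $O(r^{-1/2})$. The same holds in the coordinates $\theta$. It remains to bound these four matrices, for model points and for tangent vectors.

Let $\mathcal K=(\beta,\Sigma\beta,\dots,\Sigma^L\beta)$, with value $\mathcal K_0$ at the center. At a model point in $\mathbb H_c$, we have $\|\mathcal K-\mathcal K_0\|=O(r^{-1/2})$, and the columns of $\mathcal K$ lie in the reducing subspace of that point. By the singular value assumption, that subspace makes principal angles $O(r^{-1/2})$ with $\mathcal E$. It therefore equals $e^K\mathcal E$ with $\|K\|=O(r^{-1/2})$. The same argument for $e^{-K}\beta$ gives $K_1$, and then (5) gives $D$ and $A$.

For a tangent vector, the component of $\dot{\mathcal K}$ in $\mathcal E^\perp$ is $K\mathcal K_0$. Hence $\|K\|\le C(\|\dot\beta\|+\|\dot\Sigma\|)$. The same bound follows for $A$, and for $K_1$ and $D$ by projecting $\dot\beta-K\beta_0$ on $\mathcal B^\perp$ and $\mathcal B$. In particular, the linear part is injective, which gives the dimension.

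Both constraints are invariant under rescaling $\Sigma$. We may therefore project out the trace of $S$, which removes one dimension.

The directions $D$ give $\operatorname{tr}J_2\ge pd$, and the directions $A$ give $\operatorname{tr}J_1\ge r^2/4-1$. Without the envelope constraint, take $\mathcal E=\mathbb R^r$ and $K=0$. Without the rank constraint, take $\mathcal B=\mathcal E$ and $K_1=0$. ∎

### B. The blurred weights

Let $Z'$ be another standard normal variable, and let $E'$ integrate over $Z'$ only. With $v$ as in (2), put

$$G(y)=\frac{e^{-y}f(\zeta+y)}{f(\zeta)},\qquad\Delta=v+\sqrt v(Z-Z'),\qquad\Xi=-\log E'G(\Delta).$$

The function $G$ is nonincreasing.

**Lemma 1.** *For fixed $x$, the variable $\Xi$ is bounded in $L^2$. Along a subsequence, $2E\Xi\to H(x)$, where $H$ is concave on $(0,\infty)^2$, $\nabla H=\mu$ and $H(x)\ge\mu^0\cdot x$. The function $\mu$ is nonincreasing and satisfies*

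$$\mu\ge\mu^0,\qquad\{\mu(x)-\mu^0\}\cdot x\le1,\qquad\mu(tx)\ge t^{-1/2}\mu(x)\quad(t\ge1).$$

*Proof.* Let $k(y)=e^{-|y|}/2$. Since $f(z-y)\ge e^{-y}f(z)$ for $y\ge0$, we have $f\le4f*k$. Also $\log(f*k)$ is 1-Lipschitz. Therefore

$$1\{y\le0\}\le G(y)\le Ae^{2|y|},\qquad A=\frac{4(f*k)(\zeta)}{f(\zeta)}\ge1,\qquad EA\le4. \tag{6}$$

Completing the square gives $\Xi=\sqrt vZ+v/2+\log f(\zeta)-\log f_v(\zeta+\sqrt vZ)$. Differentiating in $Z$ gives

$$\sqrt v\,W=\partial_Z\Xi=\frac{E'\{Z'G(\Delta)\}}{E'G(\Delta)}.$$

By Jensen's inequality, $e^{vW^2/4}\le E'\{e^{Z'^2/4}G(\Delta)\}/E'G(\Delta)$. Hence (6) yields

$$|\Xi|+vW^2\le C(1+\log A+v+Z^2). \tag{7}$$

Since $v\ge x_1$, the variables $\Xi$, $W^2$ and $\sigma^{-2}W^2$ are bounded in $L^2$.

*Freezing the variance.* Let $T=\zeta+\sqrt r\,\xi$, where $\xi$ is independent with density $k$. Put $\tilde w=e^{-2T/r}$ and $\tilde v=x_1+x_2\tilde w$. Given $(X,T)$, the density of $\zeta$ is $\tilde f(z)\propto f(z)e^{-|T-z|/\sqrt r}$. Define $\tilde G,\tilde\Xi,\tilde W$ from $\tilde f$ and $\tilde v$.

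We have $\tilde v/v\to1$ in probability, and $\tilde G(y)$ lies between $G(y)e^{-|y|/\sqrt r}$ and $G(y)e^{|y|/\sqrt r}$. So (7) also holds for the new variables. Write the $E'$-integrals against the normal density of $\Delta$. By (6) and dominated convergence, $\tilde\Xi-\Xi$ and $\tilde W-W$ tend to zero in probability. Uniform integrability lets us replace the old variables by the new ones in $E\Xi$ and in (2).

Now $H_r(x):=2E\tilde\Xi$ equals $E\tilde v$ plus twice the mean entropy increase from $\tilde f$ to $\tilde f_{\tilde v}$. If $\tilde{\mathcal I}(v)$ is the Fisher information of $\tilde f_v$, then (F1) gives

$$\nabla H_r(x)=E\big[\{1+\tilde{\mathcal I}(\tilde v)\}(1,\tilde w)\big]=E\{\tilde W^2(1,\tilde w)\}. \tag{8}$$

So $H_r$ is concave. Since $\tilde{\mathcal I}$ is nonincreasing and $0\le\tilde{\mathcal I}(v)\le1/v$, only the scaling inequality and the convergence of gradients remain.

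*The scaling inequality.* Put $b=1+r^{-1/2}$, so that $b\tilde f-\tilde f'$ is a positive measure. Fix $v$ and let $\omega=b-\tilde f_v'/\tilde f_v$. Then $\omega\tilde f_v$ is the Gaussian convolution of a positive measure. Hence $\omega>0$ and $\{\log(\omega\tilde f_v)\}''\ge-1/v$, that is,

$$\omega\omega''-\omega'^2-\omega^2\omega'\ge-\omega^2/v .$$

Take expectations under $\tilde f_v$. Integration by parts reads $E\psi'=E\{\psi(\omega-b)\}$. With $\psi=\omega\omega'$ it gives

$$2E\omega'^2+bE(\omega\omega')\le E\omega^2/v .$$

With $\psi=\omega^2$ it gives $2E(\omega\omega')=E\{\omega^2(\omega-b)\}$. This is nonnegative because $\omega>0$ and $E\omega=b$. By (F1),

$$-\tilde{\mathcal I}'(v)=E\omega'^2\le\frac{b^2+\tilde{\mathcal I}(v)}{2v}.$$

Thus $\sqrt v\{b^2+\tilde{\mathcal I}(v)\}$ is nondecreasing. Inserting this in (8) proves the scaling inequality in the limit. It also makes $\nabla H_r$ locally equicontinuous, so along a subsequence $H_r\to H$ and $\nabla H_r\to\nabla H=\mu$. ∎

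*Proof of Proposition 2.* The map $\chi$ is positive by (A3), nonincreasing, and homogeneous of degree $-1$. So it is 1-Lipschitz in the logarithmic distance. By Lemma 1, $\mu$ is nonincreasing and $\frac12$-Lipschitz in that distance. Apply Banach's fixed point theorem. ∎

### C. One observation

From now on we standardize, so that $Y=BX+\sqrt r\sigma e^{S/2}U$. Let $P_\theta$ be the law of $(X,Y)$. The conditional density of $Y$ is a constant multiple of $e^{-\zeta_\theta}f(\zeta_\theta)$, where

$$\zeta_\theta=\tfrac r2\log\{(Y-BX)^Te^{-S}(Y-BX)/r\}.$$

For $h=(S_h,B_h)$, the invertible map $Y\mapsto B_hX+e^{S_h/2}Y$ sends $P_\theta$ to a law $P_{h\oplus\theta}$. For $h,\theta\in\mathbb H_c$, the second order terms have spectral norm $O(1/r)$. Hence

$$|h\oplus\theta-h-\theta|=O(r^{-1/2}). \tag{9}$$

For $h=(S,B)$, put $a(h)=\frac r2U^TSU+\sqrt r\,\sigma^{-1}U^TBX$ and $|h|_\sigma^2=|h|_1^2+\sigma^{-2}|h|_2^2$.

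**Lemma 2.** *Fix $c$. The following hold uniformly over $\theta,\theta'\in\mathbb H_c$ and over generators satisfying (A2).*

*(a) Under $P_\theta$, the difference $\zeta_{\theta'}-\zeta$ is bounded in $L^2$, and*
$$\zeta_{\theta'}-\zeta=-a(\theta'-\theta)+\tfrac12|\theta'-\theta|_\sigma^2+o_P(1).$$
*Given $(X,\sigma)$, any fixed number of values $a(h)$, $h\in\mathbb H_c$, are asymptotically centered normal with covariance form $|\cdot|_\sigma^2$, in probability.*

*(b) The total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $C|\theta-\theta'|$.*

*(c) There is a law $Q$, free of $\theta$, such that $\log_+(dP_\theta/dQ)$ is bounded in $L^2(P_\theta)$.*

*(d) The statistic $\mathsf t=(rYY^T/Y^TY-I_r,\ YX^T)$ satisfies $|E_\theta\mathsf t-\theta|=o(1)$. For unit vectors $b$, $\|\langle b,\mathsf t-\theta\rangle\|_{L^4}\le C_0+o(1)$.*

*Proof.* (a) By (9), we may take $\theta=0$ and $\theta'=(S,B)$. With $t=BX/(\sqrt r\sigma)$,

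$$\zeta_{\theta'}-\zeta=\tfrac r2\log\{(U-t)^Te^{-S}(U-t)\}.$$

Every moment of $rU^TAU-\operatorname{tr}A$ is controlled by $\|A\|_F$. Since $\|B^TB\|_F\to0$, (A1) gives $\|BX\|^2=\|B\|_F^2+o_P(1)$. Taylor's formula now gives the expansion.

On $\{\|t\|\le1/2\}$, the difference is at most
$$Cr\{|U^T(e^{-S}-I_r)U|+|U^Te^{-S}t|+\|t\|^2\}$$
in absolute value. On the complement, its $L^2$ norm given $t$ is at most $Cr\|t\|^2$, since $\|U-t\|$ has a bounded negative moment. Both bounds are bounded in $L^2$.

For normality, write $U=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. Then $a(h)=\frac12\gamma^TS\gamma+\sigma^{-1}\gamma^TBX+o_P(1)$. The conditional cumulants of order above two vanish in the limit because $\|S\|\to0$. Linearity in $h$ gives the joint statement.

(b) By approximation, assume $f$ smooth, and put $W_0=1-f'(\zeta)/f(\zeta)\ge0$. Along the segment from $\theta$ to $\theta'$, the score is $-W_0\dot\zeta$. The determinant is constant, so $E(|\dot\zeta|\mid X,\sigma)\le C(\|\dot S\|_F+\sigma^{-1}\|\dot BX\|)$. Also $E(W_0\mid X)=1$ and $E(W_0\sigma^{-1}\mid X)=(1-1/r)E(\sigma^{-1}\mid X)$. Integrate along the segment.

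(c) Let $Q$ have parameter $0$ and log-radius density $f*k$. Then $dP_\theta/dQ\le4e^{2|\zeta_\theta-\zeta_0|}$. Apply (a).

(d) The component $YX^T$ has mean $B$. For $\|b\|_F=1$, its centered projection is
$$\sqrt r\sigma U^TbX+\{X^Tb^TBX-\operatorname{tr}(b^TB)\}.$$
These two terms have $L^4$ norms at most $C_0$ and $L\|B\|=o(1)$.

For the other component, let $\hat U=Y/\|Y\|$ and let $b$ be symmetric and traceless with $\|b\|_F=1$. Expanding as in (a) gives

$$r\hat U^Tb\hat U-rU^TbU=\operatorname{tr}(bS)+o_P(1).$$

The left side is bounded by $2r\|bU\|\|\hat U-U\|+r\|\hat U-U\|^2$. Since $\sqrt r\|\hat U-U\|\le C(1+\|BX\|/\sigma)$, it is bounded in $L^6$. So the remainder vanishes in $L^4$. Finally, $rU^TbU$ is centered with $L^4$ norm at most $C_0$. ∎

For any prior on $\mathbb H_c$ with predictive density $\bar p$, write $\log(p_\theta/\bar p)=\log(p_\theta/q)+\log(q/\bar p)$. The last term has an exponential upper tail. Thus (c) implies:

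$$\text{the information density of one observation, given any other data, is bounded in }L^2. \tag{10}$$

### D. Small perturbations and side information

Let $\vartheta$ be a random element that determines $\theta\in\mathbb H_c$ and a generator satisfying (A2). Let $D_j$ denote the first $j$ observations. Write $\operatorname{mmse}(\cdot)$ for the Bayes risk under $|\cdot|_\Lambda^2$ given the indicated data.

**Lemma 3.** *Suppose that $\vartheta$ also determines a second law of the same kind, with a nonrandom generator, within total variation distance $\eta\le1/4$ of the first. A sample $D_j'$ from it can be coupled to $D_j$ so that $I(\vartheta;D_j'\mid D_j)\le Cj\sqrt\eta$. The bound also holds conditionally on other data independent of both samples given $\vartheta$.*

*Proof.* Let $p,p'$ be the two densities and $e\le\eta$ their distance. Keep each observation with probability $\min(1,p'/p)$. Otherwise replace it by a draw from $(p'-p)_+/e$.

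Compare this with the rule, free of $\vartheta$, that replaces each observation with probability $\eta$ by a draw from $Q$. The mutual information is at most $j$ times the mean Kullback–Leibler divergence between the two rules. This divergence is at most

$$e\log\frac1\eta+\log\frac1{1-\eta}+e\log\frac1e+\int(p'-p)_+\log_+\frac{p'}q .$$

By Cauchy–Schwarz and Lemma 2(c), the sum is at most $C\sqrt\eta$. ∎

The next lemma trades side information for additional observations. Its use of the chain rule follows the pinning argument of [16].

**Lemma 4.** *Let $j\ge n/2$. Suppose that, given $\vartheta$, the later observations are independent of $D_j$ and of a variable $\mathcal S$. Then*

$$\operatorname{mmse}(D_{j+l})\le\operatorname{mmse}(D_j,\mathcal S)+C_0\{I(\vartheta;\mathcal S\mid D_j)/l\}^{1/2}+o(1).$$

*The remainder is uniform for fixed $c$, and $C_0$ does not depend on $c$.*

*Proof.* By the chain rule, there is an $i\in[j,j+l)$ such that observation $i+1$ and $\mathcal S$ have mutual information at most $I(\vartheta;\mathcal S\mid D_j)/l$ given $D_i$.

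Let $p_1,p_2$ be the predictive densities of that observation given $D_i$ and given $(D_i,\mathcal S)$. Let $\theta_1,\theta_2$ be the corresponding posterior means. The quantity $\mathsf h=\int(\sqrt{p_1}-\sqrt{p_2})^2$ is at most 2, and $E\mathsf h\le I(\vartheta;\mathcal S\mid D_j)/l$.

Use $\{\int\psi(p_1-p_2)\}^2\le2\mathsf h\int\psi^2(p_1+p_2)$ with $\psi=\langle b,\mathsf t-\theta_1\rangle$, where $b$ is the direction of $\theta_2-\theta_1$. Lemma 2(d) gives

$$|\theta_2-\theta_1|^2\le C_0\mathsf h\big\{1+E(|\theta-\theta_1|^2\mid D_i)+E(|\theta-\theta_1|^2\mid D_i,\mathcal S)\big\}+o(1).$$

Let $\bar{\mathsf t}$ be the average of $\mathsf t$ over $D_i$. Since $\dim\mathbb H\le C_0i$, Lemma 2(d) also gives
$$E|\theta-\theta_1|^4\le16E|\theta-\bar{\mathsf t}|^4\le C_0+o(1).$$
By Cauchy–Schwarz, $E|\theta_2-\theta_1|^2\le C_0(E\mathsf h)^{1/2}+o(1)$. Finally,
$$\operatorname{mmse}(D_i)=\operatorname{mmse}(D_i,\mathcal S)+E|\theta_2-\theta_1|_\Lambda^2,$$
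and more data cannot increase the Bayes risk. ∎

Write $b_j(\pi)$ for the Bayes risk with $j$ observations, known generator and prior $\pi$. Suppose that priors $\pi,\pi'$ on $\mathbb H_c$ can be coupled at distance $O(r^{-1/2})$. For fixed $\delta>0$ and $n/2\le j\le2n$, Lemmas 2(b), 3 and 4 give

$$b_{j+\delta n}(\pi)\le b_j(\pi')+o(1). \tag{11}$$

By (9), this also holds if $\pi'$ is a translate of $\pi$ by an element of $\mathbb H_c$. We omit integer parts.

### E. Mutual information under a Gaussian prior

Fix $\varepsilon>0$, and let $\nu$ be the centered Gaussian law on $\mathbb T$ with covariance $(\varepsilon n)^{-1}\mathrm{Id}$.

By Jensen's inequality, the expected spectral norm of a standard Gaussian element of $\mathbb T$ is at most that of one in $\mathbb H$, which is $O(\sqrt r)$. Gaussian concentration gives $\nu(\mathbb H_{c'})\ge1-e^{-r}$ for some $c'=c'(\varepsilon)$. We generate the observations from the Euclidean projection of $\theta$ on the convex set $\mathbb T\cap\mathbb H_{c'}$. Projecting or restricting the prior changes the Bayes risk by $o(1)$, and we suppress the projection in the notation.

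Fix $\lambda\ge0$. For $\rho\in[0,\infty)^2$, let $\Upsilon$ be a Gaussian observation as in (F2), with $R=J(\rho)+\lambda\Lambda$. Define

$$F_r(\tau,\rho)=\tfrac2nI(\theta;D_{\tau n},\Upsilon),$$

interpolating linearly between integer sample sizes. By (F2) and (10), these functions are uniformly Lipschitz, nondecreasing, and concave in $\rho$. Pass to a locally uniform subsequential limit $F$. Gradients of $F$ are taken in $\rho$. The initial value is

$$F(0,\rho)=\lim\tfrac1n\log\det\big[\mathrm{Id}+\{J(\rho)+\lambda\Lambda\}/\varepsilon\big]. \tag{12}$$

For bounded $\tau$, both coordinates of the gradient satisfy

$$\partial_jF_r=E|\theta-\bar\theta|_j^2\ge\frac1{C(1+|\rho|)}, \tag{13}$$

where $\bar\theta$ is the posterior mean. Indeed, (A3) provides a spectral subspace of dimension at least $n/C$ on which $J_j\succeq1/C$. Given $\Upsilon$, the projection of $\theta$ on it is Gaussian with covariance at least $1/\{Cn(1+|\rho|)\}$. By (10), the observations lower its entropy by at most $Cn$. The Gaussian maximum entropy inequality gives (13).

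**Lemma 5.** *For fixed $(\tau,\rho)$, the information density $\iota$ of $\theta$ and $(D_{\tau n},\Upsilon)$ satisfies $E|\iota-E\iota|=o(n)$.*

*Proof.* Convolve $f$ with a Laplace density of scale $s$. This preserves (A2), with a larger constant, and changes $f$ by $O(s)$ in total variation. Couple the two samples as in Lemma 3. The coupling is symmetric, so the lemma applies in both directions. By the chain rule, the two information densities differ in $L^1$ by at most $Cn\sqrt s+4$.

It therefore suffices to treat the smoothed generator for fixed $s$. It satisfies $|f'/f|\le1/s$, so the Fisher information of one observation is bounded in operator norm.

The information density of the Gaussian pair $(\theta,\Upsilon)$ has variance at most $N$. Let $\iota_1$ be the remaining, conditional, information density. It depends on $\Upsilon$ only through $\theta_\Upsilon=E(\theta\mid\Upsilon)$. Let $\iota_1^{(i)}$ be its value with observation $i$ deleted. By (10) and the Efron–Stein inequality,

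$$E\operatorname{Var}(\iota_1\mid\theta,\theta_\Upsilon)\le\sum_iE(\iota_1-\iota_1^{(i)})^2=O(n).$$

Now consider $E(\iota_1\mid\theta,\theta_\Upsilon)$. Its gradient in $\theta_\Upsilon$ is
$$-n(\varepsilon\,\mathrm{Id}+R)\,E(\bar\theta-\theta_\Upsilon\mid\theta,\theta_\Upsilon).$$
If $s_i$ is the score of observation $i$, its gradient in $\theta$ is
$$\sum_iE\{s_i(\iota_1-\iota_1^{(i)})\mid\theta,\theta_\Upsilon\}.$$
Both have $L^2$ norm $O(n)$. For the second, use (10), the bound on the Fisher information, and the fact that the projection is 1-Lipschitz.

The pair $(\theta,\theta_\Upsilon)$ is Gaussian with covariance $O(1/n)$. By the Poincaré inequality, the conditional mean has variance $O(n)$. ∎

We next compute the information in one more observation, in the spirit of [19].

**Lemma 6.** *Almost everywhere, $\partial_\tau F=H(\nabla F)$.*

*Proof.* Fix $(\tau,\rho)$, with $\rho$ in the open quadrant, where $F(\tau,\cdot)$ is differentiable. Put $x=\nabla F$. Concavity gives $E|\theta-\bar\theta|_j^2\to x_j$, and $x_j>0$ by (13).

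*Concentration of the error.* Apply (F3) with $A=J_j$. By Lemma 5, the variable
$$A_\delta=\frac1\delta\int_0^\delta|\theta-\bar\theta_t|_j^2\,dt$$
converges in $L^1$ to the difference quotient of $F$ in $\rho_j$ with step $\delta$. By Cauchy–Schwarz and orthogonality of martingale increments,

$$E\big|A_\delta-|\theta-\bar\theta|_j^2\big|\le C\big(E|\theta-\bar\theta|_j^2-EA_\delta\big)^{1/2}.$$

Let $r\to\infty$ and then $\delta\to0$. We obtain $|\theta-\bar\theta|_j^2\to x_j$ in probability.

By (F2), the integral of $E\operatorname{tr}\{(J_j\mathsf C)^2\}$ over any bounded set of $(\tau,\rho)$ is $O(1/n)$. Along a further subsequence, it tends to zero almost everywhere. At such a point, let $\theta',\theta''$ be independent posterior draws. Given the data, $\theta$ is a third such draw. Their three deviations from $\bar\theta$ are asymptotically orthogonal for both forms $|\cdot|_j^2$, with squared lengths $x_j$. They lie in $\mathbb H_{3c'}$ with probability tending to one.

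*A new observation.* Draw a new observation from $P_\theta$, and put $v=x_1+x_2\sigma^{-2}$. Lemma 2(a) gives

$$\Delta_r:=\zeta_{\theta'}-\zeta=v+\sqrt v\,Z_r-a(\theta'-\bar\theta)+o_P(1),\qquad Z_r=a(\theta-\bar\theta)/\sqrt v .$$

Given $(X,\sigma)$, the variable $Z_r$ is asymptotically standard normal. Also $a(\theta'-\bar\theta)$ and $a(\theta''-\bar\theta)$ are asymptotically independent $N(0,v)$ variables.

Let $\langle\cdot\rangle$ average over $\theta'$ only. For bounded Lipschitz $\psi$, computing the second moment with the two draws, as in [9], shows that
$$\langle\psi(a(\theta'-\bar\theta))\rangle-E'\psi(\sqrt vZ')\to0\quad\text{in }L^2 .$$
Since $v\ge x_1$, the distribution function of $\Delta_r$ under $\langle\cdot\rangle$ approaches that of $v+\sqrt v(Z_r-Z')$ uniformly, in probability.

The information density of the new observation is exactly $-\log\langle G(\Delta_r)\rangle$. On $[-K,\infty)$, the function $G$ is monotone and at most $Ae^{2K}$. Thus its integral over that range approaches the corresponding Gaussian integral.

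The share of $\langle G(\Delta_r)\rangle$ that comes from $\Delta_r<-K$ is the probability that a draw $\theta^+$ from the *updated* posterior satisfies $\zeta_{\theta^+}-\zeta_\theta<-K$. The variables $\zeta_{\theta^+}-\zeta_0$ and $\zeta_\theta-\zeta_0$ have the same law, bounded in $L^2$. So this share has mean $O(K^{-2})$. The Gaussian tail is controlled by (6), which also bounds the Gaussian integral from below.

It follows that $-\log\langle G(\Delta_r)\rangle$ differs by $o_P(1)$ from $\Xi$ evaluated at $Z=Z_r$. By (7), $\Xi$ is locally Lipschitz in $Z$ with a tight constant. So the laws of the information density and of $\Xi$ approach each other. Both are uniformly integrable, by (10) and Lemma 1.

Hence $\partial_\tau F_r\to H(x)$ almost everywhere. Bounded convergence finishes the proof. ∎

Define the convex function

$$H^*(m)=\sup_{x\in(0,\infty)^2}\{H(x)-m\cdot x\}.$$

It is lower semicontinuous and nonnegative. It is infinite unless $m\ge\mu^0$, and $H^*(\mu(x))=H(x)-\mu(x)\cdot x$.

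The next lemma is the Hopf–Lax formula. Hamilton–Jacobi equations are used for inference problems in [17], and the area argument is that of [3].

**Lemma 7.** *For $\tau>0$, $\ F(\tau,0)=\inf_{m\ge\mu^0}\{\tau H^*(m)+F(0,\tau m)\}$.*

*Proof.* Lemma 6 gives $\partial_\tau F\le H^*(m)+m\cdot\nabla F$ almost everywhere. Integration along lines, with continuity of $F$, gives the upper bound.

For the lower bound, let $F^\eta$ be a smooth average of translates of $F$ by vectors in $(0,\eta)^3$. It is concave in $\rho$. The error $e_\eta=\partial_\tau F^\eta-H(\nabla F^\eta)$ tends to zero locally in $L^1$. Solve

$$\dot\rho(t)=\mu\{\nabla F^\eta(\tau-t,\rho(t))\},\qquad0\le t\le\tau .$$

By (13) and Lemma 1, the speed is at most $C(1+|\rho|)^{1/2}$. Trajectories from a bounded set therefore stay bounded, uniformly in $\eta$.

This flow does not decrease area. If $H$ is twice continuously differentiable, the divergence is $\operatorname{tr}(\nabla^2H\,\nabla^2F^\eta)$, which is nonnegative because both matrices are negative semidefinite. The general case follows by mollifying $H$, since $\mu$ is locally Lipschitz.

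Along a trajectory,

$$F^\eta(\tau,\rho(0))=F^\eta(0,\rho(\tau))+\int_0^\tau H^*(\dot\rho)\,dt+\int_0^\tau e_\eta(\tau-t,\rho(t))\,dt .$$

By Jensen's inequality and monotonicity of $F$, the first two terms on the right sum to at least the stated infimum. Average over $\rho(0)\in[0,\delta]^2$. The area property bounds the last term by $\delta^{-2}$ times a local $L^1$ norm of $e_\eta$. Let $\eta\to0$ and then $\delta\to0$. ∎

### F. Proof of Theorem 1

It suffices to argue along an arbitrary subsequence. We refine it so that the limits of Part E exist for all rational $\varepsilon$ and $\lambda$, and write $F_\lambda$ for $F$.

*The minimizer.* Let $\mathcal L(m)=\lim n^{-1}\log\det J(m)$. It is concave with gradient $\chi$. By (A3), it tends to infinity as $|m|\to\infty$ in $\{m\ge\mu^0\}$. Thus $H^*+\mathcal L$ has a minimizer $m$.

Put $x=\chi(m)$. Concavity of $\mathcal L$ implies that $m$ also minimizes $m'\mapsto H^*(m')+m'\cdot x$. Taking $m'=\mu(x)$ gives $H(x)-m\cdot x\ge H^*(m)$. So $x$ attains the supremum that defines $H^*(m)$, and $m=\mu(x)$. By Proposition 2, $m=m^*$.

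By (12), the objective in Lemma 7 differs from $\tau H^*+\mathcal L$ by a constant and an error $O(\varepsilon+\lambda)$. The error is uniform over $m\ge\mu^0$ and $\tau\in[1/2,2]$. The minimizers in Lemma 7 therefore tend to $m^*$ as $(\tau,\varepsilon,\lambda)\to(1,0,0)$.

Evaluate the objectives for $\lambda$ and for $0$ at each other's minimizers, and expand the log determinant in $\lambda$. This gives

$$q(\tau,\varepsilon,\lambda):=\frac{F_\lambda(\tau,0)-F_0(\tau,0)}\lambda\longrightarrow V(m^*)\quad\text{as }(\tau,\varepsilon,\lambda)\to(1,0,0). \tag{14}$$

*The Gaussian Bayes risk.* By (F2), the difference quotient at finite $r$ lies between the Bayes risks with and without $\Upsilon$. At $\rho=0$, this observation carries conditional information at most $\frac12\lambda n\,b_{\tau n}(\nu)$. That is at most $C_0\lambda n$ for large $r$, by the bound for $\bar{\mathsf t}$ in Lemma 4. Lemma 4 now gives, for $\delta>0$,

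$$\liminf b_{\tau n}(\nu)\ge q(\tau,\varepsilon,\lambda),\qquad\limsup b_{(\tau+\delta)n}(\nu)\le q(\tau,\varepsilon,\lambda)+C_0\sqrt{\lambda/\delta}. \tag{15}$$

*Lower bound.* By (A3), the projected prior $\nu$ can be moved by $O(r^{-1/2})$ to a prior $\pi$ on $\mathcal M\cap\mathbb H_c$, once $c$ is large enough in terms of $\varepsilon$. By (11),

$$R_n(c)\ge b_n(\pi)\ge b_{(1+\delta)n}(\nu)-o(1).$$

The Bayes bound from (14) and (15) is at least $V(m^*)$ minus an error that vanishes with $\delta,\varepsilon,\lambda$. This error does not depend on the subsequence, because $\mu$ determines $H$ up to a constant. The lower bound follows.

*Upper bound.* Fix $c$ and a finitely supported prior $\pi$ on $\mathcal M\cap\mathbb H_c$. Move it by $O(r^{-1/2})$ to a prior $\pi_0$ on $\mathbb T$. Put $l=\delta n$ and $j=(1-5\delta)n$, with $\delta$ small. Up to terms $o(1)$ that are uniform in $\pi$,

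$$\begin{aligned}
b_{j+4l}(\pi)&\le b_{j+3l}(\pi_0)\le\int b_{j+2l}(\pi_0+h)\,\nu(dh)\le b_{j+2l}(\pi_0*\nu)\\
&\le\int b_{j+l}(\nu+\theta_0)\,\pi_0(d\theta_0)+C_0(c+1)\sqrt{\varepsilon/\delta}\\
&\le b_j(\nu)+C_0(c+1)\sqrt{\varepsilon/\delta}.
\end{aligned}$$

The first, second and fifth inequalities are (11). The third holds because revealing $h$ cannot increase the Bayes risk. The fourth is Lemma 4 with $\vartheta=\theta_0+h$ and $\mathcal S=\theta_0$, since

$$I(\theta_0+h;\theta_0\mid D_{j+l})\le I(\theta_0+h;\theta_0)\le\tfrac12\varepsilon n\,E|\theta_0|^2 .$$

This step uses the fact that $C_0$ does not depend on the radius $c'(\varepsilon)$.

Take the supremum over $\pi$ and use (F4) and (15). Let $\lambda$, $\varepsilon$ and $\delta$ tend to zero in that order. By (14), for every sequence $n'$ with $n'/n\to1$,

$$\limsup R_{n'}(c)\le V(m^*). \tag{16}$$

This completes the proof. ∎

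### G. Proof of Theorem 2

Consider all generators that satisfy (A2) and do not depend on $X$. Their densities $f$ have total variation at most 2, and they put uniformly vanishing mass outside $[-r\log r,r\log r]$.

Divide this interval into bins of length $r^{-1/4}$, and round the bin probabilities to multiples of $r^{-2}$. This partitions the generators into cells whose diameters in total variation tend to zero uniformly. The logarithm of the number of cells is $O(r^{5/4}\log^2r)=o(n)$.

For any choice of representatives of the cells, let $\mathcal S$ consist of the cell of the true generator and a coupled sample from its representative. By Lemma 3, applied given the cell, $\mathcal S$ carries conditional information at most $\eta_rn$. Here $\eta_r\to0$ depends on neither the prior nor the representatives.

Put $l=\lceil n\sqrt{\eta_r}\rceil$ and $n'=n-l$. Write $R_{n'}(c,g)$ for the minimax risk with known generator $g$. Choose each representative to minimize this risk over its cell to within $1/r$.

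For every finitely supported prior on $(\theta,g)$, Lemma 4 gives

$$\operatorname{mmse}(D_n)\le\operatorname{mmse}(D_{n'},\mathcal S)+o(1)\le E\,R_{n'}(c,g)+o(1).$$

Apply (F4) to the loss $|\hat\theta-\theta|_\Lambda^2-R_{n'}(c,g)$. There is a single estimator whose risk is at most $R_{n'}(c,g)+o(1)$, uniformly in $\theta$ and $g$. The theorem follows from (16). ∎
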